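\documentclass{llncs}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\diag}{diag}
\newcommand{\smin}{\sigma_{\min}}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\begin{document}

\title{Sharp Bounds on Supporting GENP\\ with the Best of $m$ Real Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let Gaussian elimination with no pivoting be preprocessed with a pair of real
multipliers of norm 1, picked from a fixed list of $m\ge2$ pairs with full
knowledge of the input. We prove that for some orthogonal $n\times n$ input
every pair leaves a leading block whose inverse has spectral norm at least
$1/(1-m^{-4/(n(n-1))})$. A list of random orthogonal multipliers attains this
bound within a factor of 8 if $n\ge12$ and $m\ge n^4$, and within a factor of
$1+o(1)$ if $n\to\infty$ and $(\ln m)/n\to\infty$. Both results follow from
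two-sided estimates for the measure of the set of strongly well conditioned
orthogonal matrices.
\end{abstract}

\section{Introduction}\label{sintro}

Gaussian elimination with no pivoting ({\em GENP}) needs well conditioned
leading blocks. Pan, Qian and Yan \cite[Section 2.4]{PQY13} bound its pivots and
their reciprocals in terms of the norm $N$ of the matrix and the largest norm
$N_-$ of the inverse of a leading block. They make $N_-$ moderate by replacing
the input $A$ with $FAH$ for Gaussian random multipliers (see also
\cite{PQY15}, \cite{PZ17}). For an orthogonal $n\times n$ input, one Gaussian
multiplier gives $NN_-=O(n^2)$ with a high constant probability. One may hope to
do better by changing the distribution, by using two multipliers, by keeping the
best of many trials, or by adapting the multipliers to the input, as pivoting
does. We determine how much can be gained in these ways.

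We allow any list of $m\ge2$ pairs $(F,H)$ of nonsingular real matrices, scaled
to have norm 1, and any rule for picking a pair after seeing $A$. We prove that
some orthogonal input forces $N_-\ge K^*$, where
\begin{equation}\label{eqkstar}
K^*=K^*(n,m)=\frac1{1-m^{-4/(n(n-1))}}\ \ge\ \frac{n(n-1)}{4\ln m}.
\end{equation}
Conversely, a list of $m$ random orthogonal one-sided multipliers is likely to
give $N_-\le8K^*\|A^{-1}\|$ for all nonsingular inputs at once, provided that
$n\ge12$ and $m\ge n^4$. The factor 8 becomes $1+o(1)$ if $n\to\infty$ and
$(\ln m)/n\to\infty$. Thus a single Gaussian multiplier is optimal up to a
constant factor among multipliers drawn independently of the input, and
polynomially many trials gain only a logarithmic factor. To guarantee
$N_-\le K\|A^{-1}\|$ for a fixed $K>1$, the choice of the pair must carry
$\frac{n^2}4\log_2\frac K{K-1}+O(n\log n)$ bits of information about the input,
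and this many suffice. Taking the list of all pairs of permutations, we also
find that most orthogonal matrices have $N_->n/(8\ln n)$ under {\em every}
ordering of their rows and columns.

All this rests on an estimate of independent interest. For a Haar distributed
orthogonal matrix, all $n\ge2$ and all $K>1$, we prove that
\begin{equation}\label{eqintro}
\Big(1-\frac1K\Big)^{n(n-1)/4}\Big(1+\frac{3n}K\Big)^{-n/2}
\le\Prob\{N_-\le K\}\le\Big(1-\frac1K\Big)^{n(n-1)/4}.
\end{equation}
The blocks are strongly dependent, and no single block accounts for so small a
probability when $1\ll K\ll n$. We treat them together, by contracting the
singular values of all blocks toward 1 and proving that their joint density
changes monotonically, apart from an explicit scale factor.

GENP with random inputs or multipliers was analyzed in \cite{YC97},
\cite{SST06} and \cite{DGR19}. The closest result that we know is due to Urschel
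\cite{U26}. He bounds the entrywise growth factor after a Haar multiplier by
$O(n^{3/2}\sqrt{\log n})$, finds its limit law for Gaussian matrices, and
concludes that the exponent $3/2$ is tight for nonadaptive orthogonal
multipliers. That law describes the typical scale. We work with the spectral
norm and cover the whole lower tail, which is what the study of adaptive
multipliers requires. The lower bounds of \cite{HH89} and \cite{HHP21} also hold
for all pivot orders. They come from the last pivot, and for orthogonal matrices
that argument gives at most $N_-\ge\sqrt n$. See \cite{SU26} on the entrywise
growth under specific pivoting rules.

\section{Definitions and auxiliary results}\label{sdef}

All matrices are real, $n\ge2$, $\|\cdot\|$ is the spectral norm, and $\smin$ is
the smallest singular value. We write
\[
D=n(n-1)/4,\qquad \Lambda=\pi n^2/8 .
\]

\subsection{Leading blocks and the quality of a pair of multipliers}

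$M_k$ denotes the leading $k\times k$ block of an $n\times n$ matrix $M$. We
write $N_-(M)=\max_{k\le n}\|M_k^{-1}\|$, with $N_-(M)=\infty$ if some $M_k$ is
singular.

\begin{definition}\label{defnu}
For nonsingular $n\times n$ matrices $F$, $A$ and $H$ write
\[
\nu(F,A,H)=\|F\|\,\|H\|\,N_-(FAH)/\|A^{-1}\| .
\]
Let $K_n(m)$ be the infimum of $\sup_A\min_{i\le m}\nu(F_i,A,H_i)$ over all lists
of $m$ pairs $(F_i,H_i)$, the supremum being over all nonsingular $A$.
\end{definition}

The value $\nu\ge1$ does not depend on the scaling of the three matrices. The
product $NN_-$ for the matrix $FAH$ is at most $\nu\,\|A\|\,\|A^{-1}\|$, and it
equals $\nu$ if $A$ and at least one of the multipliers are orthogonal.

\begin{fact}\label{faorth}
Let $Q=\begin{pmatrix}Q_k&V\\W&C\end{pmatrix}$ be orthogonal, $0<k<n$. Then
$\smin(Q_k)=\smin(C)$. If $Q_k$ is nonsingular, then
$\|Q_k^{-1}\|^2=1+\|WQ_k^{-1}\|^2$, and the Schur complement of $Q_k$ has norm
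$\|Q_k^{-1}\|$.
\end{fact}
\begin{proof}
The first two claims follow from $Q_k^TQ_k+W^TW=I$ and $WW^T+CC^T=I$. The
inverse of the Schur complement is the trailing block $C^T$ of $Q^{-1}$. \qed
\end{proof}

Hence for an orthogonal matrix $N_-$ is also the growth factor of GENP in the
spectral norm.

\subsection{Haar matrices, random compressions, and nets}

A {\em Haar matrix} is uniformly distributed on the orthogonal group $O(n)$.
{\em Gaussian} vectors and matrices have independent standard normal entries.
For a Haar matrix $Q$ and $0\le t<1$ write
\[
p(t)=\Prob\{\smin(Q_k)\ge t\ \hbox{ for all }k\},
\]
so that $p(1/K)=\Prob\{N_-(Q)\le K\}$. For a finite list $b$ write
$\Delta(b)=\prod_{q<q'}|b_q-b_{q'}|$.

The next result goes back to Dixon \cite{D05} and Anderson \cite{A91}; see
\cite[Section 4]{FR05} for the matrix interpretation. We recall the proof in the
Appendix.

\begin{fact}\label{fada}
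Let a symmetric matrix have distinct eigenvalues $a_0<\dots<a_r$ of
multiplicities $2s_0,\dots,2s_r$. Compress it to the orthogonal complement of a
uniformly random unit vector. Almost surely the compression has the eigenvalues
$a_i$, with multiplicities $2s_i-1$, and $r$ further eigenvalues $b_q$ such that
$a_0<b_1<a_1<\dots<b_r<a_r$. On this set they have the density
\[
c\,\Delta(b)\prod_{i,q}|b_q-a_i|^{s_i-1}\prod_{i<l}(a_l-a_i)^{1-s_i-s_l},
\]
where $c$ depends only on $s_0,\dots,s_r$.
\end{fact}

A {\em $\delta$-net} of a set is a subset that comes within distance $\delta$ of
each of its points. The usual comparison of volumes gives the following bound.

\begin{fact}\label{fanet}
For $0<\delta\le1$, every subset of the unit ball of a $d$-dimensional normed
space has a $\delta$-net of at most $(3/\delta)^d$ points.
\end{fact}

\section{Two deterministic estimates}\label{sdet}

\subsection{Reduction to orthogonal matrices}

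Triangular factors pass through leading blocks. This familiar observation (cf.\
\cite{DGR19}) reduces both our lower and our upper bounds to orthogonal matrices.

\begin{lemma}\label{lered}
(i) For nonsingular $F$ and $H$ there are $Q',Q''\in O(n)$ such that
$\nu(F,A,H)\ge N_-(Q'AQ'')$ for all $A\in O(n)$.

(ii) For nonsingular $A$ there is $Q^A\in O(n)$ such that
$\nu(I,A,H)\le\|H\|\,N_-(Q^AH)$ for all nonsingular $H$.
\end{lemma}
\begin{proof}
(i) Write $F=LQ'$ and $H=Q''U$ with $L$ lower and $U$ upper triangular, and put
$Q=Q'AQ''$. Then $(FAH)_k=L_kQ_kU_k$, and so
$\|Q_k^{-1}\|\le\|H\|\,\|(FAH)_k^{-1}\|\,\|F\|$.

(ii) Write $A=LQ^A$ with $L$ lower triangular. Then $(AH)_k=L_k(Q^AH)_k$ and
$\|L_k^{-1}\|\le\|L^{-1}\|=\|A^{-1}\|$. \qed
\end{proof}

\begin{remark}\label{reschur}
In part (i), let $S$ be the Schur complement of $(FAH)_k$ in $FAH$, and $S'$
that of $Q_k$ in $Q$. Then $\diag(O,S)=L\diag(O,S')U$, and so
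$\|F^{-1}\diag(O,S)H^{-1}\|=\|Q_k^{-1}\|$. Thus our lower bounds on $\nu$ for
lists of multipliers also hold for the growth of the Schur complements, measured
in the original coordinates.
\end{remark}

\subsection{Alternating products under a shift}

For a list $z=(z_1,\dots,z_d)$ with $0<z_1<\dots<z_d$ write
$\epsilon_a=(-1)^{a-1}$ and
\begin{equation}\label{eqfg}
f(z)=\prod_{a<b}(z_b-z_a)^{\epsilon_a\epsilon_b/2},\qquad
g(z)=\prod_{a<b}(z_a+z_b)^{\epsilon_a\epsilon_b/2}\prod_{a\ {\rm even}}z_a^{1/2}.
\end{equation}
Let $z+\tau$ denote the list with the entries $z_a+\tau$. We have
$\sum_{a<b}\epsilon_a\epsilon_b=-\lfloor d/2\rfloor$. Hence $f$ is shift
invariant and homogeneous of degree $-\lfloor d/2\rfloor/2$, whereas $g$ is
homogeneous of degree 0. The next lemma shows that a shift can only decrease $g$.

\begin{lemma}\label{leshift}
Let $z_d\le1$ and write $h_z(\tau)=-\frac{d}{d\tau}\ln g(z+\tau)$. Then for
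$\tau>0$

(i) $0\le h_z(\tau)\le\frac1{4\tau(1+\tau)}$, and

(ii) the function $(1+\tau)h_z(\tau)$ is nonincreasing.
\end{lemma}
\begin{proof}
Differentiate (\ref{eqfg}), and then add and subtract the terms with $a=b$:
\[
h_z(\tau)=\frac14\sum_a\frac{\epsilon_a}{z_a+\tau}
-\frac12\sum_{a,b}\frac{\epsilon_a\epsilon_b}{z_a+z_b+2\tau}.
\]
Let $J=(z_1,z_2)\cup(z_3,z_4)\cup\cdots$, where the last interval is
$(z_d,\infty)$ if $d$ is odd. If $\phi$ vanishes at infinity, then
$\sum_a\epsilon_a\phi(z_a)=-\int_J\phi'$. Apply this once to the first sum and
twice to the second one:
\[
h_z(\tau)=\frac14\int_J\frac{du}{(u+\tau)^2}
-\iint_{J\times J}\frac{du\,dw}{(u+w+2\tau)^3}.
\]
By symmetry the double integral is twice its part over $w>u$. Moreover
$2\int_u^\infty(u+w+2\tau)^{-3}dw=\frac14(u+\tau)^{-2}$. Therefore
\begin{equation}\label{eqh}
h_z(\tau)=2\iint_{\Omega}\frac{du\,dw}{(u+w+2\tau)^3},\qquad
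\Omega=\{(u,w):\ u\in J,\ w\notin J,\ w>u\}.
\end{equation}
On $\Omega$ we have $0<u<1$. Hence
$0\le h_z(\tau)\le\frac14\int_0^1(u+\tau)^{-2}du$, which is part (i).

If $d$ is odd, then $w\le1$ on $\Omega$. If $d$ is even, then the part of
$\Omega$ with $w>1$ is $J\times(1,\infty)$, and it contributes
$\int_J(u+1+2\tau)^{-2}du$ to (\ref{eqh}). In both cases $h_z$ is a nonnegative
mixture of the functions $(c+2\tau)^{-q}$ with $0<c\le2$ and $q\in\{2,3\}$. The
logarithmic derivative of $(1+\tau)(c+2\tau)^{-q}$ is at most $(1-q)/(1+\tau)<0$.
This proves part (ii). \qed
\end{proof}

\section{The leading blocks of a Haar matrix}\label{shaar}

\subsection{The joint density of the singular values}

Let $Q$ be a Haar matrix. For $j=0,\dots,2n-1$ let $C_j$ be obtained by deleting
its first $\lfloor j/2\rfloor$ rows and first $\lceil j/2\rceil$ columns. Thus we
delete a column and a row in turn. {\em Level $j$} is the list $x^{(j)}$ of the
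singular values of $C_j$ that lie in $(0,1)$. For $j=0,\dots,2n-2$ let $z^{(j)}$
be the increasing list made of the entries of levels $j$ and $j+1$, followed by
the entry 1 if $j<n$.

The next theorem is a variant of the known formulas for the Jacobi corners
process \cite{BG15}, \cite{S16}, with both dimensions of the block changing.

\begin{theorem}\label{thdens}
Almost surely the lists $z^{(0)},\dots,z^{(2n-2)}$ have the lengths
$1,2,\dots,n,n-1,\dots,1$, and the array $x$ of all levels has $2D$ entries. The
array ranges over the set $X\subset(0,1)^{2D}$ on which every two adjacent levels
strictly interlace, beginning with the level of even index. On $X$ its density is
a constant multiple of
\begin{equation}\label{eqdens}
\prod_{j=0}^{2n-2}f(z^{(j)})\,g(z^{(j)}).
\end{equation}
The smallest entry of $x$ is $\min_k\smin(Q_k)$.
\end{theorem}
\begin{proof}
Write $T_j=C_j^TC_j$ for even $j$ and $T_j=C_jC_j^T$ for odd $j$. This matrix has
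order $n-\lfloor j/2\rfloor$. Deleting its first row and column gives a Gram
matrix of $C_{j+1}$. The spectrum of $T_{j+1}$ is the spectrum of that Gram
matrix, with a zero appended if $j+1$ is odd.

Multiply the rows of $Q$ that meet $C_j$, or the columns that meet $C_j$, by any
orthogonal matrix. This preserves the law of $Q$ and the singular values of
$C_0,\dots,C_j$. So, given these singular values, the law of $T_j$ is invariant
under orthogonal similarity, and Fact \ref{fada} describes the passage to level
$j+1$. By induction from $T_0=I$, the matrix $T_j$ has
\begin{itemize}
\item the eigenvalue 1 with multiplicity $\max\{n-j,0\}$,
\item the simple eigenvalue 0 if and only if $j$ is odd, and
\item $\min\{\lfloor j/2\rfloor,\,n-\lceil j/2\rceil\}$ simple eigenvalues in
$(0,1)$, which form a list $\lambda^{(j)}$.
\end{itemize}
This gives the lengths and the interlacing. Levels $0$, $1$ and $2n-1$ are empty,
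and so each entry of $x$ lies in exactly two lists $z^{(j)}$. The lengths add up
to $n^2$, and hence $x$ has $(n^2-n)/2=2D$ entries.

By Fact \ref{fada}, given the earlier levels and $\lambda=\lambda^{(j)}$, the
list $\lambda'=\lambda^{(j+1)}$ has the density
$c_j\Delta(\lambda')\prod_{i,q}|\lambda_i-\lambda'_q|^{-1/2}$, multiplied by
$\prod_q(\lambda'_q)^{-1/2}$ if $j$ is odd, and by
\[
\prod_q(1-\lambda'_q)^{(n-j-2)/2}\prod_i(1-\lambda_i)^{-(n-j-1)/2}
\]
if $j<n$. In the product over $j$ the latter factors telescope to
$\prod_i(1-\lambda^{(n)}_i)^{-1/2}$. Now substitute
$\lambda^{(j)}_i=(x^{(j)}_i)^2$. The density of $x$ is a constant multiple of
\begin{equation}\label{eqraw}
\prod_j\Delta(\lambda^{(j)})\
\prod_{j,i,q}|\lambda^{(j)}_i-\lambda^{(j+1)}_q|^{-1/2}\
\prod_i(1-\lambda^{(n)}_i)^{-1/2}\ \prod_{j\ {\rm odd}}\prod_i x^{(j)}_i .
\end{equation}
Compare this with (\ref{eqdens}), using
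$f(z)g(z)=\prod_{a<b}(z_b^2-z_a^2)^{\epsilon_a\epsilon_b/2}
\prod_{a\ {\rm even}}z_a^{1/2}$.
Two entries of one level have equal signs $\epsilon_a$ and occur together in two
lists, which gives the first factor of (\ref{eqraw}). Entries of adjacent levels
have opposite signs, which gives the second factor. The entries of the odd levels
occupy even positions, which gives the last factor. Finally, for $0<j<n$ the entry
preceding 1 in $z^{(j)}$ belongs to level $j+1$. So for $j<n$ the pairs
containing 1 contribute
$\prod_q(1-\lambda^{(j+1)}_q)^{-1/2}\prod_i(1-\lambda^{(j)}_i)^{1/2}$, and these
products telescope to the third factor.

By interlacing, the smallest entry of $x$ lies on an even level. It remains to
recall that $\smin(C_{2k})=\smin(Q_k)$ for $0<k<n$ by Fact \ref{faorth}. \qed
\end{proof}

\subsection{An exact formula for the probability $p(t)$}

\begin{theorem}\label{thexact}
For $0\le t<1$ and $\tau=t/(1-t)$ we have
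\begin{equation}\label{eqexact}
p(t)=(1-t)^{D}\,\psi(t),\qquad
\psi(t)=\mathbb E\prod_{j=0}^{2n-2}\frac{g(z^{(j)}+\tau)}{g(z^{(j)})}.
\end{equation}
Furthermore (i) $\psi(t)$ is nonincreasing, (ii) $t^{n/2}\psi(t)$ is
nondecreasing, and (iii) $\ln p(t)$ is a convex function of $v=-\ln(1-t)$.
\end{theorem}
\begin{proof}
Apply the map $u\mapsto t+(1-t)u=(1-t)(u+\tau)$ to every entry of the array. It
fixes 1 and takes $X$ bijectively onto $X\cap(t,1)^{2D}$, a set of probability
$p(t)$. Its Jacobian is $(1-t)^{2D}$. For a list $z$ of length $d$ it multiplies
$f(z)$ by $(1-t)^{-\lfloor d/2\rfloor/2}$ and replaces $g(z)$ with $g(z+\tau)$.
The sum of $\lfloor d/2\rfloor$ over all the lists is
\[
\sum_{d=1}^n\big(\lfloor d/2\rfloor+\lfloor(d-1)/2\rfloor\big)
=\sum_{d=1}^n(d-1)=2D .
\]
So the total power of $1-t$ is $2D-D=D$, and (\ref{eqexact}) follows from Theorem
\ref{thdens}.

The product in (\ref{eqexact}) equals $e^{-Y}$, where
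$Y=\sum_j\int_0^\tau h_{z^{(j)}}$. Since $d\tau/(\tau(1+\tau))=dt/t$, Lemma
\ref{leshift}(i) gives $0\le dY/dt\le(2n-1)/(4t)$. This proves (i) and (ii).
Since $1+\tau=e^v$, Lemma \ref{leshift}(ii) shows that $Y$ is concave in $v$. By
H\"older's inequality $\ln\mathbb E\,e^{-Y}$ is convex in $v$, and so is
$\ln p=-Dv+\ln\mathbb E\,e^{-Y}$. \qed
\end{proof}

\subsection{Two-sided bounds on the probability $p(t)$}

Convexity lets us bound $p$ from below by its slope at $t=0$. We estimate the
slope by testing a matrix against Gaussian vectors, a device used in
\cite{SST06}; compare also \cite[Lemma 2.1]{U26}.

\begin{lemma}\label{leslope}
$\liminf_{t\to0}(1-p(t))/t\le\Lambda$.
\end{lemma}
\begin{proof}
Let $0<k<n$ and let $B=B^{(k)}=WQ_k^{-1}$ in the notation of Fact \ref{faorth}.
This matrix depends only on the span of the first $k$ columns of $Q$. So it is
distributed as $G'G^{-1}$, for independent Gaussian matrices $G'$ and $G$ of sizes
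$(n-k)\times k$ and $k\times k$.

Let $\mathbf a$ and $\mathbf b$ be independent Gaussian vectors, and let $\xi$ and
$\eta$ be independent standard normal variables. Given $\mathbf b$, the norm
$\|G^{-1}\mathbf b\|$ is distributed as $\|\mathbf b\|/|\eta|$. Hence
$\mathbf a^TB\mathbf b$ is distributed as
$\|\mathbf a\|\,\|\mathbf b\|\,\xi/|\eta|$, where $\xi/|\eta|$ is a standard
Cauchy variable. It follows that
\[
y\Prob\{|\mathbf a^TB\mathbf b|>y\}
\le\tfrac2\pi\,\mathbb E\|\mathbf a\|\,\mathbb E\|\mathbf b\|
\le\tfrac2\pi\sqrt{k(n-k)}\qquad\hbox{for }y>0 .
\]
On the other hand, given $B$, the variable $\mathbf a^TB\mathbf b$ is distributed
as $\xi\|B\mathbf b\|$. Here $\|B\mathbf b\|\ge\|B\|\,|\mathbf v^T\mathbf b|$ for
a leading right singular vector $\mathbf v$ of $B$. Thus
$|\mathbf a^TB\mathbf b|$ stochastically dominates $\|B\|\,|\xi\eta|$.

Write $R(y)=\sum_k\Prob\{\|B^{(k)}\|>y\}$. By concavity,
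$\sum_k\sqrt{k(n-k)}\le\int_0^n\sqrt{u(n-u)}\,du=\Lambda$. Therefore
$\mathbb E[\,yR(y/|\xi\eta|)\,]\le2\Lambda/\pi$. Since $\mathbb E|\xi\eta|=2/\pi$,
Fatou's lemma gives $\liminf_{y\to\infty}yR(y)\le\Lambda$. Finally,
$1-p(t)\le R(\sqrt{t^{-2}-1})$ by Fact \ref{faorth}. \qed
\end{proof}

\begin{theorem}\label{thvol}
For all $n\ge2$ and $0\le t<1$ we have
\begin{equation}\label{eqvol1}
(1-t)^{\Lambda}\le p(t)\le(1-t)^{D},
\end{equation}
\begin{equation}\label{eqvol2}
p(t)\ge(1-t)^D(1+3nt)^{-n/2}.
\end{equation}
\end{theorem}
\begin{proof}
The upper bound holds because $\psi(t)\le\psi(0)=1$. The function $-\ln p$ is
concave in $v=-\ln(1-t)$ and vanishes at $v=0$. So $(-\ln p)/v$ does not exceed
its limit as $v\to0$, which is at most $\Lambda$ by Lemma \ref{leslope}. This
proves (\ref{eqvol1}).

Next let $t\le1/n$, so that $v\le tn/(n-1)$. We have
$\Lambda-D\le\frac{\pi-1}4n(n-1)\le0.54\,n(n-1)$. Also $e^{1.08s}\le1+2s$ for
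$0\le s\le1$. Hence (\ref{eqvol1}) gives
\[
\psi(t)\ge e^{-(\Lambda-D)v}\ge e^{-0.54n^2t}\ge(1+2nt)^{-n/2}.
\]
For $t>1/n$, Theorem \ref{thexact}(ii) gives
$\psi(t)\ge\psi(1/n)(nt)^{-n/2}\ge(3nt)^{-n/2}$. \qed
\end{proof}

Setting $t=1/K$ we obtain (\ref{eqintro}). In particular
$-\ln\Prob\{N_-(Q)\le K\}$ is asymptotic to $\frac{n^2}4\ln\frac K{K-1}$ whenever
$n\to\infty$ and $1<K=o(n)$.

\begin{remark}
For $n=2$ we have $p(t)=\frac2\pi\arccos t$. With $t=\cos\theta$, the upper bound
in (\ref{eqvol1}) becomes the elementary inequality
$2\theta/\pi\le\sqrt2\sin(\theta/2)$ on $[0,\pi/2]$.
\end{remark}

\section{What multipliers can and cannot achieve}\label{smult}

\subsection{Lower bounds for an arbitrary list}

\begin{theorem}\label{thlow}
Fix $m$ pairs $(F_i,H_i)$ of nonsingular real matrices.

(i) If $A$ is a Haar matrix and $K>1$, then
\begin{equation}\label{eqlow}
\Prob\{\min_i\nu(F_i,A,H_i)\le K\}\le m\,p(1/K)\le m(1-1/K)^D\le me^{-D/K}.
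\end{equation}

(ii) If the list is random instead, with any distribution, then for every $K>1$
there is a fixed orthogonal $A$ for which (\ref{eqlow}) holds.

(iii) If $m\ge2$, then some orthogonal $A$ has $\nu(F_i,A,H_i)\ge K^*$ for all
$i$, with $K^*$ as in (\ref{eqkstar}). In particular $K_n(m)\ge K^*$.
\end{theorem}
\begin{proof}
In Lemma \ref{lered}(i) the product $Q'AQ''$ is again a Haar matrix. The union
bound and (\ref{eqvol1}) give part (i), and Fubini's theorem gives part (ii). If
$1<K<K^*$, then $m(1-1/K)^D<1$, and so some orthogonal $A$ has
$\min_i\nu(F_i,A,H_i)>K$. The function $\max_i1/\nu(F_i,A,H_i)$ is continuous on
the compact group $O(n)$, and part (iii) follows. \qed
\end{proof}

For $0<K\le1$ the probability in (\ref{eqlow}) is 0, and so the bound $me^{-D/K}$
holds for all $K>0$.

\begin{remark}\label{regauss}
Take $m=1$. No random pair achieves $\nu\le n(n-1)/4$ with a probability above
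$1/e$ on every orthogonal input. For a Gaussian multiplier $H$ and any nonsingular
$A$, the matrix $G=Q^AH$ of Lemma \ref{lered}(ii) is Gaussian. Recall that
$\Prob\{\|G_k^{-1}\|\ge y\}\le2.35\sqrt k/y$ \cite[Theorem 3.3]{SST06} and
$\Prob\{\|H\|>3\sqrt n\}\le e^{-n/2}$ (see \cite[Section 4.1]{PQY13}). These give
$\Prob\{\nu(I,A,H)>K\}\le8n^2/K+e^{-n/2}$. So the multipliers of \cite{PQY13} are
optimal up to a constant factor.
\end{remark}

\subsection{Matching upper bounds with Haar multipliers}

In this subsection $H_1,\dots,H_m$ are independent Haar matrices. We first serve
one input at a time.

\begin{corollary}\label{coone}
For every nonsingular $A$ and $m\ge2$, with probability at least $1-e^{-\sqrt m}$
we have $\min_i\nu(I,A,H_i)\le1+\pi n^2/(4\ln m)$. Conversely, every random list
of $m\ge2$ pairs has an orthogonal input on which it achieves
$\nu\le n(n-1)/(8\ln m)$ with probability at most $1/m$.
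\end{corollary}
\begin{proof}
Let $t=1-m^{-1/(2\Lambda)}$, so that $p(t)\ge m^{-1/2}$ and
$1/t\le1+2\Lambda/\ln m$. By Lemma \ref{lered}(ii), all $m$ trials give $\nu>1/t$
with probability at most $(1-p(t))^m\le e^{-\sqrt m}$. The converse is Theorem
\ref{thlow}(ii). \qed
\end{proof}

To serve all inputs at once we use a random covering, in the manner of Rogers
\cite{R57}. Write $\bar\nu=\sup_A\min_i\nu(I,A,H_i)$, where $A$ ranges over all
nonsingular matrices.

\begin{lemma}\label{lecover}
If $n\ge12$, $n^{-4}<t<1$ and $m\,p(t)\ge n^3$, then $\bar\nu\le1/(t-n^{-4})$ with
probability at least $1-e^{-n}$.
\end{lemma}
\begin{proof}
By Fact \ref{fanet}, $O(n)$ has an $n^{-4}$-net of at most $(3n^4)^{n^2}$ points.
For a point $Q$ of the net, the probability that $N_-(QH_i)>1/t$ for all $i$ is
at most $e^{-mp(t)}\le e^{-n^3}$. For $n\ge12$ we have
$n^2\ln(3n^4)-n^3\le-n$. So with probability at least $1-e^{-n}$ every point of
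the net has an index $i$ with $N_-(QH_i)\le1/t$. Changing $Q$ by at most $n^{-4}$
in norm changes each $\smin((QH_i)_k)$ by at most $n^{-4}$. Now apply Lemma
\ref{lered}(ii). \qed
\end{proof}

\begin{theorem}\label{thmain}
With probability at least $1-e^{-n}$ we have

(i) $\bar\nu\le8K^*$ if $n\ge12$ and $m\ge n^4$;

(ii) $\bar\nu\le(\pi/2+o(1))K^*$ if $n\to\infty$ and $(\ln m)/\ln n\to\infty$;

(iii) $\bar\nu\le(1+o(1))K^*$ if $n\to\infty$ and $(\ln m)/n\to\infty$.

\noindent The same bounds hold for $K_n(m)$. In case (iii), therefore,
\[
K_n(m)=\frac{1+o(1)}{1-m^{-4/(n(n-1))}} .
\]
\end{theorem}
\begin{proof}
In all cases we may assume that $n\ge12$ and $m\ge n^4$, and so
$K^*\le1+D/\ln m\le n^2$. For $n^{-2}<\theta<1$ put $t=1-m^{-\theta/D}$. Concavity
in $\theta$ gives $t\ge\theta/K^*$. By Lemma \ref{lecover}, with the claimed
probability,
\begin{equation}\label{eqtheta}
\bar\nu\le K^*/(\theta-n^{-2})\qquad\hbox{provided that }m\,p(t)\ge n^3 .
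\end{equation}

First choose $\theta=(D/\Lambda)(1-3\ln n/\ln m)$. By (\ref{eqvol1}),
$m\,p(t)\ge m^{1-\theta\Lambda/D}=n^3$. Here $D/\Lambda=\frac2\pi(1-\frac1n)$. In
case (i) we have $\theta-n^{-2}\ge\frac{11}{24\pi}-\frac1{144}>\frac18$, and in
case (ii) we have $\theta\to2/\pi$.

In case (iii) fix any $\theta\in(0,1)$ and write $\ell=(\ln m)/n$. Then
$nt\le n(\ln m)/D\le8\ell$, and (\ref{eqvol2}) gives
\[
\ln(m\,p(t))\ge n\big((1-\theta)\ell-\tfrac12\ln(1+24\ell)\big).
\]
Since $\ell\to\infty$, this eventually exceeds $3\ln n$. Apply (\ref{eqtheta}) and
let $\theta\to1$. The last claim follows from Theorem \ref{thlow}(iii). \qed
\end{proof}

\begin{corollary}\label{cobits}
Fix $K>1$. As $n\to\infty$, the least $m$ with $K_n(m)\le K$ satisfies
\[
\log_2m=\frac{n^2}4\log_2\frac K{K-1}+O(n\log n).
\]
\end{corollary}
\begin{proof}
Theorem \ref{thlow}(iii) gives $m\ge(1-1/K)^{-D}$. Conversely, apply Lemma
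\ref{lecover} with $t=1/K+n^{-4}$ and $m=\lceil n^3/p(t)\rceil$, and bound $p(t)$
by (\ref{eqvol2}). \qed
\end{proof}

\subsection{Pivoting and tuned structured multipliers}

In exact arithmetic, elimination with any pivoting rule is GENP applied to $PAP'$
for some permutation matrices $P$ and $P'$.

\begin{corollary}\label{copiv}
With probability at least $1-(n!/n^{n-1})^2$, a Haar matrix $A$ satisfies
$N_-(PAP')>n/(8\ln n)$ for all permutation matrices $P$ and $P'$.
\end{corollary}
\begin{proof}
Apply (\ref{eqlow}) with $m=(n!)^2$ and $K=n/(8\ln n)$, so that
$e^{-D/K}=n^{-2(n-1)}$. \qed
\end{proof}

By Fact \ref{faorth} this also bounds from below the spectral growth factor under
the best pivot order. Goreinov, Tyrtyshnikov and Zamarashkin \cite{GTZ97}
conjectured that every real $n\times k$ matrix with orthonormal columns has a
$k\times k$ submatrix whose inverse has norm at most $\sqrt n$. Whether or not
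this is true, the corollary shows that in general such submatrices cannot be
chosen nested as $k$ grows, even if $\sqrt n$ is replaced with $n/(8\ln n)$.

Finally we allow continuous families of multipliers, with parameters optimized for
the given input.

\begin{corollary}\label{cotune}
Let a set $\mathcal M$ of nonsingular matrices of norm 1 have an $n^{-2}$-net of
at most $e^b$ points, $b\ge1$. With probability at least $1-e^{-b}$, a Haar matrix
$A$ satisfies $\nu(F,A,H)>D/(6b)$ for all $F,H\in\mathcal M$.

In particular, for $1\le d\le n^2$ some orthogonal $A$ has
$\nu(F,A,H)>n(n-1)/(192\,d\ln n)$ for all nonsingular $F$ and $H$ in any one of
the following families: a fixed linear space of dimension $d$; all matrices with
at most $d$ nonzero entries; all products of $d$ plane rotations.
\end{corollary}
\begin{proof}
Let $K=D/(6b)\le n^2/24$. If $\nu(F,A,H)\le K$, then for a nearest pair in the net
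all leading blocks of the product have $\smin\ge1/K-2n^{-2}\ge1/(2K)$. By
(\ref{eqlow}) this has probability at most $e^{2b}e^{-D/(2K)}=e^{-b}$.

For the three families, scaled to norm 1, we can take $b=8d\ln n$. Indeed, Fact
\ref{fanet} gives nets of at most $(3n^2)^d$ and $(3n^4)^d$ points for the first
two. For the third, choose each plane in at most $n^2$ ways and round each angle,
within $1/(dn^2)$, to one of $4dn^2$ values. This gives at most
$(4dn^4)^d\le n^{8d}$ points. \qed
\end{proof}

Thus even optimally tuned circulant or Toeplitz multipliers leave $\nu$ of order at
least $n/\ln n$. In each of the three families, a bounded $\nu$ on all orthogonal
inputs requires at least order $n^2/\ln n$ parameters.

\section{Conclusions}\label{sconcl}

For real multipliers, the attainable conditioning of the leading blocks is
governed by the number of bits that the choice of the multipliers takes from the
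input. The best of $m\ge2$ trials gives $\nu$ of order $1+n^2/\ln m$ on the worst
input, and neither structure nor a second multiplier improves this order. When
$n\to\infty$ and $(\ln m)/n\to\infty$ we also know the constant, and one-sided
Haar multipliers attain it.

Some questions remain. For $\ln n\ll\ln m=O(n)$ we determine $K_n(m)$ only within
a factor of $\pi/2+o(1)$. We have not shown that Corollaries \ref{copiv} and
\ref{cotune} are tight, and we have not treated complex multipliers. If both
multipliers are nonorthogonal, then our lower bounds concern
$\|F\|\,\|H\|\,N_-(FAH)$, which can exceed $\|FAH\|\,N_-(FAH)$.

\bigskip
\noindent{\bf\Large Appendix}
\appendix

\section{The spectrum of a random compression}

We recall the standard proof of Fact \ref{fada}. Let $T$ be the matrix and
$\mathbf u$ the random unit vector. The squared norms $w_0,\dots,w_r$ of the
projections of $\mathbf u$ onto the eigenspaces have the Dirichlet density,
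proportional to $\prod_iw_i^{s_i-1}$ on the simplex. The compression has the
characteristic polynomial $\det(yI-T)\,\mathbf u^T(yI-T)^{-1}\mathbf u$. So its new
eigenvalues are defined by
\[
\sum_i\frac{w_i}{y-a_i}=\frac{\prod_q(y-b_q)}{\prod_i(y-a_i)},
\qquad\hbox{that is,}\qquad
w_i=\frac{\prod_q(a_i-b_q)}{\prod_{l\ne i}(a_i-a_l)} .
\]
This is a bijection between the open simplex and the interlacing lists $b$. Since
$\partial w_i/\partial b_q=w_i/(b_q-a_i)$, Cauchy's determinant formula shows that
the Jacobian of $(w_1,\dots,w_r)$ with respect to $b$ has the absolute value
$\Delta(b)/\Delta(a)$. Multiplying it by $\prod_iw_i^{s_i-1}$ gives the stated
density.

\end{document}
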